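# Lower bounds for generating the weakly efficient set by free disposal outer approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the method of Gourion and Luc generates the weakly efficient set of a multiobjective problem. Suppose that the data are of class $C^2$, and that one objective has a unique, nondegenerate maximizer at which the other objectives have a common ascent direction tangent to the active constraints. On every such problem, with any number of objectives, the solutions found in $k$ iterations are at Hausdorff distance at least $c/k$ from the weakly efficient set, while the number of scalar problems grows at least exponentially in $k$. The order $1/k$ is exact if the problem is also strongly concave. We also give a sharp worst-case error bound for continuous data, and show that the exact method fails to stop on almost every finite outcome set with at least two efficient points.

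**Keywords** Nonconvex multiobjective problem · Weakly efficient solution · Outer approximation · Rate of convergence

**AMS Subject Classification** 90C29 · 90C26

## 1 Introduction

For $a,b\in\mathbb R^n$ we write $a\le b$ (resp. $a<b$) if $a_i\le b_i$ (resp. $a_i<b_i$) for all $i$. The vector of ones, in any dimension, is denoted by $e$, and the unit vectors by $e_i$. Let $n\ge2$, let $X\subseteq\mathbb R^m$ be nonempty and compact, and let $f:X\to\operatorname{int}\mathbb R^n_+$ be continuous. Our problem is

$$\operatorname{Max}\ f(x)\quad\text{subject to } x\in X. \tag{VP}$$

A point $\bar x\in X$ is weakly efficient if no $x\in X$ has $f(x)>f(\bar x)$, and efficient if no $x\in X$ has $f(x)\ge f(\bar x)$ and $f(x)\ne f(\bar x)$. The weakly efficient solutions form the set WS.

Gourion and Luc [4] approximate WS as follows. They start from the box $A_1=[0,\alpha^0]$, where $\alpha^0_i=\max_Xf_i$. At iteration $k$ they compute

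$$t_\alpha=\max_{x\in X}\min_i f_i(x)/\alpha_i$$

for each maximal vertex $\alpha$ of $A_k$, and obtain $A_{k+1}$ by deleting the cones $t_\alpha\alpha+\operatorname{int}\mathbb R^n_+$. The gauge $g_k$ of $A_k$ is their scalarizing function.

Let $N_k$ be the number of distinct vertices met in the first $k$ iterations. Let $S_k\subseteq\mathrm{WS}$ consist of all optimal solutions of the corresponding scalar problems, together with the maximizers of the individual objectives. We measure the error by

$$d_k=\max_{x\in \mathrm{WS}}\operatorname{dist}(x,S_k),\qquad \varepsilon_k=\max_{x\in \mathrm{WS}}\log\frac1{g_k(f(x))}.$$

The first is the Hausdorff distance between $S_k$ and WS. The second tells how far a weakly efficient solution can be from maximizing $g_k\circ f$.

The convergence theorems of [4] come without a rate. The sequel [5] discusses the rate of a related method, with emphasis on two objectives. We know it only through its abstract, so our upper bounds for $n=2$ may overlap with it. The scalar problems are those of Pascoletti and Serafini [11], and the cuts are those of Tuy's polyblock algorithm [13]. Rashwan [12] bounds from above the number of iterations of a relaxed polyblock algorithm. The number of vertices created by a given number of cuts is studied in [6,8]. For convex problems, rates are available for methods that cut by hyperplanes [1,9].

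Our main result is a lower bound that holds on each problem of a large class, and not merely on a constructed worst case. We are not aware of an earlier bound of this kind for these cuts. The class is defined by condition (R) of Sect. 4, which is the hypothesis in the abstract. It is generic when $X$ is a smooth domain and $m\ge n$. Under (R) we prove the following.

- One has $d_k\ge c/k$ and $\varepsilon_k\ge c/k^2$. Both orders are exact near the maximizer in question, and exact globally for strongly concave problems.
- Reaching $d_k\le\delta$ takes $\exp(\Omega(1/\delta))$ scalar problems.
- The variant with a fixed tolerance, used in [4, Sect. 5], needs $\Omega(\delta^{-2(n-1)})$ scalar problems if a full rank condition also holds.

For comparison, $O(\delta^{-(n-1)})$ weighted sums suffice for smooth strongly concave problems.

Section 2 rewrites the method in logarithmic coordinates and gives its worst-case error. Section 3 bounds from below the number of iterations needed to reach a given solution. Section 4 contains the main theorem. Section 5 gives an exact constant for two objectives and treats finite problems.

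## 2 The approximation in logarithmic coordinates

Put $\varphi_i=\log(f_i/\alpha^0_i)$, so that $\max_X\varphi_i=0$. Let $L=-\min_{i,x}\varphi_i(x)$ and $D=\varphi(X)-\mathbb R^n_+$. Define the *gap* and the *projection* of $v\in\mathbb R^n$ by

$$\gamma(v)=\min_{x\in X}\max_i\,(v_i-\varphi_i(x)),\qquad z(v)=v-\gamma(v)e .$$

The function $\gamma$ is nondecreasing, $\gamma(v+te)=\gamma(v)+t$, and $D=\{\gamma\le0\}$. A point $x$ is weakly efficient if and only if $\gamma(\varphi(x))=0$. Since $\gamma(z(v))=0$, the point $z(v)$ belongs to $D$ and no point of $D$ is strictly above it. If $v_i=\log(\alpha_i/\alpha_i^0)$, then $t_\alpha=\exp(-\gamma(v))$, and $x$ solves the scalar problem at $v$ exactly when $\varphi(x)\ge z(v)$.

The method now reads

$$P_1=-\mathbb R^n_+,\qquad P_{k+1}=P_k\setminus\bigcup_{v\in C_k}\big(z(v)+\operatorname{int}\mathbb R^n_+\big).$$

Here $U_k$ is the finite set of maximal points, or *vertices*, of $P_k$, and $C_k=\{v\in U_k:\gamma(v)>0\}$. The points $z(v)$ with $v\in C_k$ are the *cut points*. We have $D\subseteq P_k=U_k-\mathbb R^n_+$, so vertices have nonnegative gaps. The method stops when $P_k=D$. Moreover,

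$$\varepsilon_k=\max\{t:\ \varphi(x)+te\in P_k\text{ for some }x\in\mathrm{WS}\}.$$

A *selective variant* replaces $C_k$ by an arbitrary subset. The *variant with tolerance* $\theta\ge0$ takes $C_k=\{v\in U_k:\gamma(v)>\theta\}$. When no variant is named, we mean the original method, which has $\theta=0$.

The next facts are standard for polyblocks; compare the vertex tree in [12] and the defining points in [8].

**Lemma 2.1** *In any selective variant, let $v\in U_k$.*

(i) *There are $v^j\in U_j$ with $0=v^1\ge\dots\ge v^k=v$. For $j<k$, if $v^j\in C_j$ or $\gamma(v^j)=0$, then $\|v^j-v^{j+1}\|_1\ge\gamma(v^j)$.*

(ii) *If $v_i<0$, some cut point $z$ of an earlier iteration has $z_i=v_i$ and $z_l<v_l$ for $l\ne i$.*

*Proof* The chain exists because the sets $P_j$ decrease. If $v^j\in C_j$, then $v^{j+1}$ is not strictly above $z(v^j)$, so some coordinate drops by at least $\gamma(v^j)$. This gives (i).

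For (ii), the point $v+te_i$ lies in $P_1\setminus P_k$ for small $t>0$. There are finitely many earlier cut points, so one of them satisfies $z<v+te_i$ for arbitrarily small $t$. We cannot have $z<v$, and therefore $z_i=v_i$. □

**Theorem 2.2** *For every problem and every $k\ge1$,*

$$\varepsilon_k\le\frac{(n-1)L}{k+n-2}.$$

*For each $L>0$ and each $k\equiv1\pmod{n-1}$, equality holds for a problem with three feasible points.*

*Proof* Let $y\in\varphi(\mathrm{WS})$ and $y+te\in P_k$ with $t\ge0$. Put $\ell=\min_i|y_i|$. Then $t\le\ell\le L$, which settles $k=1$. For $k\ge2$, take a chain as in Lemma 2.1 with $v^k\ge y+te$. Its gaps are at least $t$, and $\gamma(v^1)\ge\gamma(y+\ell e)=\ell$. Hence

$$\ell+(k-2)t\le\|v^k\|_1\le\|y\|_1-nt\le\ell+(n-1)L-nt,$$

which is the stated bound.

Now let $k=(n-1)(q-1)+1$ and $\eta=L/q$. Let $\varphi(X)$ consist of $(-\eta,0,\dots,0)$, $(0,-L,\dots,-L)$ and the weakly efficient point $y=(-\eta,-L,\dots,-L)$. All vertices lie in the lattice $\eta\mathbb Z^n$. Those with negative first coordinate belong to $D$ and are not cut.

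We claim that for $j\le k$ the lattice points of $P_j$ with first coordinate zero are the points $(0,-\eta s)$ with $s\in\mathbb Z_+^{n-1}$ and $\|s\|_1\ge j-1$. This is clear for $j=1$. If it holds for some $j<k$, the vertices among these points are those with $\|s\|_1=j-1$. Each has $\min_i s_i\le q-1$, so its gap is $\eta$, and its cut removes no other lattice point of $P_j$. The claim follows by induction. It gives $y+\eta e\in P_k$, so $\varepsilon_k\ge\eta=(n-1)L/(k+n-2)$. □

## 3 A barrier for the cuts

Write $\hat y=(y_2,\dots,y_n)$. For $w\in\mathbb R^{n-1}$, indexed by $2,\dots,n$, define

$$Q(w)=\min\{-\varphi_1(x):x\in X,\ \hat\varphi(x)\ge w\},\qquad T(w)=\int_0^\infty\frac{dt}{Q(w+te)},$$

with $\min\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. Thus $Q(w)$ is the loss in the first objective needed to bring the others to the level $w$. The function $Q$ is nondecreasing, $T$ is nonincreasing, and $T(0)=0$.

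**Theorem 3.1** *In any selective variant the following hold.*

(i) *If $v$ is a vertex and $z=z(v)$, then $Q(\hat z+te)\ge\gamma(v)$ for all $t>0$.*

(ii) *If $v\in U_k$ and $z=z(v)$, then $T(\hat z)\le k$.*

(iii) *Every $x\in S_k$ that does not maximize $f_1$ satisfies $T(\hat\varphi(x))\le k$.*

*Proof* Let $\hat\varphi(x)\ge\hat z+te$. Since $\varphi(x)$ is not strictly above $z$, we have $\varphi_1(x)\le z_1=v_1-\gamma(v)\le-\gamma(v)$. This proves (i). Consequently

$$T(\hat z)=\int_0^{\gamma(v)}\frac{dt}{Q(\hat z+te)}+T(\hat v)\le1+T(\hat v).$$

By Lemma 2.1(ii), either $v=0$ or $v$ lies above a cut point of an earlier iteration. Induction gives $T(\hat v)\le k-1$, and (ii) follows.

Assertion (iii) follows from (ii) by monotonicity, because a maximizer $x$ of $f_i$ with $i\ge2$ has $T(\hat\varphi(x))=0$. □

The direction of the cuts matters little. Suppose that $z(v)$ is replaced by any $z\le v$ with $\gamma(z)\ge0$ and $\rho\max_i(v_i-z_i)\le v_1-z_1$, where $\rho>0$ is fixed. Then $Q(\hat z+te)\ge v_1-z_1$. Integrating up to $(v_1-z_1)/\rho$ gives (ii) with $k/\rho$ in place of $k$. The proof also applies to $\varphi=f-\alpha^0$. It therefore covers the anchor rules of [12, Sect. 3], provided that the initial vertex is the ideal point $\alpha^0$.

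**Corollary 3.2** *Let $M,s_0>0$ and suppose that $Q(w^*+se)\le Ms^2$ for $0<s\le s_0$. Put $\sigma(y)=\max_{i\ge2}(y_i-w_i^*)$ and*

$$s_k=\max\left\{\frac1{Mk+1/s_0},\ \frac{\min\{s_0,\sqrt{\theta/M}\}}{1+Ms_0}\right\},\qquad k\ge1 .$$

*In the variant with tolerance $\theta$, every vertex $v$ of $P_1,\dots,P_k$ satisfies $\sigma(z(v))\ge s_k$. Also $\sigma(\varphi(x))\ge s_k$ for every $x\in S_k$ that does not maximize $f_1$. With $\theta=0$ in the formula, both statements hold for any selective variant.*

*Proof* If $\sigma(y)\le s$ with $0<s\le s_0$, then

$$T(\hat y)\ge\int_s^{s_0}\frac{dt}{Mt^2}=\frac1M\Big(\frac1s-\frac1{s_0}\Big).$$

So Theorem 3.1(ii) gives $\sigma(z(v))\ge1/(Mk+1/s_0)>0$.

Put $\beta=\min\{s_0,\sqrt{\theta/M}\}$. If $\sigma(z(v))<s_0$, Theorem 3.1(i) gives $\gamma(v)\le M\sigma(z(v))^2$. Hence every cut point has $\sigma\ge\beta$. Finiteness of $Q(w^*+s_0e)$ implies $w^*+s_0e\le0$, so $\sigma(0)\ge\beta$ too. By Lemma 2.1(ii), every vertex has $\sigma\ge\beta$. Thus either $\sigma(z(v))\ge s_0$, or

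$$\beta\le\sigma(v)=\sigma(z(v))+\gamma(v)\le(1+Ms_0)\,\sigma(z(v)).$$

This proves the first statement. The second follows, since a maximizer $x$ of $f_i$ with $i\ge2$ has $\sigma(\varphi(x))\ge-w_i^*\ge s_0\ge s_k$. □

## 4 Smooth problems

We use the following condition. By relabelling, any objective may play the role of $f_1$.

**(R)** The map $f$ is $C^2$ near $X$, and $f_1$ has a unique maximizer $x^*$ on $X$. Furthermore:

- Near $x^*$, the set $X$ is given by finitely many $C^2$ constraints $\psi_j\le0$, possibly none. They are active at $x^*$ and have linearly independent gradients there. Let $E$ be the orthogonal complement of these gradients.
- The Lagrange multipliers for maximizing $f_1$ are positive, and the Hessian of the Lagrangian is negative definite on $E$.
- Some $\xi\in E$ satisfies $\langle\nabla f_i(x^*),\xi\rangle>0$ for $i=2,\dots,n$.

Let $G:E\to\mathbb R^{n-1}$ be the derivative of $\hat\varphi$ at $x^*$ restricted to $E$, and let $r\ge1$ be its rank. For upper bounds we use the following growth condition at a point $\bar x\in\mathrm{WS}$, with $\mu>0$:

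$$\max_i\big(\varphi_i(\bar x)-\varphi_i(x)\big)\ge\mu\|x-\bar x\|^2\quad\text{for all }x\in X. \tag{1}$$

**Lemma 4.1** *Assume (R). Put $w^*=\hat\varphi(x^*)$ and $F_\lambda=\varphi_1+\langle\lambda,\hat\varphi\rangle$. Let $-H$ be the Hessian at $x^*$ of $\varphi_1$ restricted to the manifold of active constraints. There are $\mu,M,s_0>0$ and a $C^1$ map $\lambda\mapsto x(\lambda)\in X$, defined near $0$, with $x(0)=x^*$ and $x'(0)=H^{-1}G^{\top}$, such that:*

(i) *$F_\lambda(x)\le F_\lambda(x(\lambda))-\mu\|x-x(\lambda)\|^2$ for all $x\in X$;*

(ii) *every $\bar x\in\mathrm{WS}$ near $x^*$ equals $x(\lambda)$ for some $\lambda\ge0$, and $\lambda\to0$ as $\bar x\to x^*$;*

(iii) *$Q(w^*+se)\le Ms^2$ for $0<s\le s_0$.*

*Proof* Use the local $C^2$ coordinates $(u,\zeta)$, where $u$ is the projection of $x-x^*$ on $E$ and $\zeta_j=-\psi_j(x)$. Then $X$ is locally $\{\zeta\ge0\}$. At the origin, $\partial_u\varphi_1=0$, $\partial_{\zeta_j}\varphi_1<0$, and $\partial^2_{uu}\varphi_1=-H$ is negative definite.

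Choose a small convex coordinate neighbourhood, a product in $u$ and $\zeta$, and $\kappa>0$, such that on it $\partial_{\zeta_j}F_\lambda\le-\kappa$ and $\partial^2_{uu}F_\lambda\preceq-\kappa I$ for all small $\lambda$. The implicit function theorem gives a $C^1$ critical point $u(\lambda)$ of $F_\lambda(\cdot,0)$, with $u'(0)=H^{-1}G^\top$. Let $x(\lambda)$ have coordinates $(u(\lambda),0)$. At feasible points of the neighbourhood,

$$F_\lambda(u,\zeta)\le F_\lambda(u(\lambda),0)-\tfrac\kappa2\|u-u(\lambda)\|^2-\kappa\|\zeta\|_1 .$$

On the rest of $X$, the function $\varphi_1$ is bounded above by a negative constant. Since $X$ is bounded, (i) follows for small $\lambda$ and $\mu$.

For (ii), apply Gordan's theorem at $\bar x=(\bar u,\bar\zeta)$. It gives weights $\pi\ge0$ with sum one such that $\langle\pi,\varphi\rangle$ is stationary in $u$ and in each $\zeta_j$ with $\bar\zeta_j>0$. Differentiating along $\xi$ shows that $\hat\pi\to0$ as $\bar x\to x^*$. Put $\lambda=\hat\pi/\pi_1$. The bound $\partial_{\zeta_j}F_\lambda\le-\kappa$ forces $\bar\zeta=0$, and strict concavity forces $\bar u=u(\lambda)$.

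For (iii), scale $\xi$ so that $G\xi>e$. For small $s>0$, the point $(s\xi,0)$ satisfies $\hat\varphi\ge w^*+se$ and $\varphi_1\ge-Ms^2$, with $M$ independent of $s$. □

**Lemma 4.2** *Let each $\varphi_i$ be $\Lambda$-Lipschitz, and let $\bar x\in\mathrm{WS}$ satisfy (1). Put $B=n(\sqrt L+\Lambda/\sqrt\mu)$. Then every $v\in U_k$ with $v\ge\varphi(\bar x)$ has $\gamma(v)\le5B^2/k^2$. Every solution of its scalar problem is within $B\sqrt{5/\mu}/k$ of $\bar x$.*

*Proof* Put $y=\varphi(\bar x)$. Let $v\ge y$ be any vertex and let $x$ solve its scalar problem. Then $\varphi(x)\ge v-\gamma(v)e\ge y-\gamma(v)e$, so (1) gives

$$\|x-\bar x\|\le\sqrt{\gamma(v)/\mu}. \tag{2}$$

Hence $v_i-y_i\le\gamma(v)+\Lambda\sqrt{\gamma(v)/\mu}$. As $\gamma(v)\le L$, we obtain $\|v-y\|_1\le B\sqrt{\gamma(v)}$.

Along the chain of Lemma 2.1, the numbers $a_j=\|v^j-y\|_1$ therefore satisfy $a_1\le B^2$ and

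$$a_{j+1}\le a_j-\gamma(v^j)\le a_j-a_j^2/B^2 .$$

This familiar recursion gives $1/a_{j+1}\ge1/a_j+1/B^2$ whenever $a_{j+1}>0$, so $a_j\le B^2/j$. The gaps do not increase along the chain. For $k\ge2$ and $j=\lceil k/2\rceil$ we get $(k-j)\gamma(v^k)\le a_j\le B^2/j$, and $j(k-j)\ge k^2/5$. For $k=1$ use $L\le B^2$. The second assertion follows from (2). □

We can now prove the main result.

**Theorem 4.3** *Assume (R). There are $c,C>0$, $b>1$ and a neighbourhood $O$ of $x^*$, depending only on the problem, such that the following hold for all $k\ge1$.*

(i) *For the method and for every selective variant, $d_k\ge c/k$ and $\varepsilon_k\ge c/k^2$.*

(ii) *For the method, $N_k\ge cb^k$. Hence $d_k\le\delta$ requires $N_k\ge cb^{c/\delta}$.*

(iii) *For the variant with any tolerance $\theta\in(0,1]$, $N_k\ge c\,d_k^{-2r}$.*

(iv) *For the method, every $\bar x\in\mathrm{WS}\cap O$ satisfies $\operatorname{dist}(\bar x,S_k)\le C/k$ and $-\log g_k(f(\bar x))\le C/k^2$. If (1) holds on all of $\mathrm{WS}$ with one constant, then $d_k\le C/k$ and $\varepsilon_k\le C/k^2$.*

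*Proof* Take $\mu,M,s_0$ from Lemma 4.1, and a Lipschitz constant $\Lambda$ for the functions $\varphi_i$ on $X$. By Corollary 3.2,

$$\|x-x^*\|\ge s_k/\Lambda\quad\text{for all }x\in S_k\setminus\{x^*\}. \tag{3}$$

We now place an efficient solution inside this hole. For $0<s\le s_0$, Lemma 4.1(iii) and compactness give an efficient solution $x_s$ with $\hat\varphi(x_s)\ge w^*+se$ and $\varphi_1(x_s)\ge-Ms^2$. Lemma 4.1(i) with $\lambda=0$ yields

$$s/\Lambda\le\|x_s-x^*\|\le\nu s,\qquad \nu=\sqrt{M/\mu}.$$

In particular $\Lambda\nu\ge1$, so we may take $s=s_k/(2\Lambda\nu)$. Then $\|x_s-x^*\|\le s_k/(2\Lambda)$, and (3) gives $\operatorname{dist}(x_s,S_k)\ge s/\Lambda$. Thus

$$d_k\ge c\,(1/k+\sqrt\theta\,) \tag{4}$$

for the variant with tolerance $\theta\in[0,1]$. With $\theta=0$, this holds for any selective variant.

Next put $\tau=\min\{\mu s^2/\Lambda^2,\ s_k/2\}$ and $y=\varphi(x_s)+\tau e$. Then $y_1\le0$ and $\sigma(y)\le s_k\le s_0$, so $y\in P_1$. A cut point strictly below $y$ would have $\sigma<s_k$, which Corollary 3.2 excludes for the first $k$ iterations. Hence $y\in P_k$ and $\varepsilon_k\ge\tau\ge c/k^2$. This proves (i).

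To count vertices, note that the map $\lambda\mapsto\hat\varphi(x(\lambda))$ has derivative $GH^{-1}G^\top$ at $0$, of rank $r$. Its rank is at least $r$ at nearby points. So there is a small compact $r$-dimensional cube $K\subset\operatorname{int}\mathbb R^{n-1}_+$ on which $y(\lambda)=\varphi(x(\lambda))$ is bi-Lipschitz. For $\lambda\in K$, all coordinates of $\pi=(1,\lambda)/(1+\|\lambda\|_1)$ are at least some fixed $p\in(0,1)$. By Lemma 4.1(i), the point $y=y(\lambda)$ maximizes $\langle\pi,\cdot\rangle$ over $D$. Since $z(v)\in D$, we obtain

$$\gamma(v)\ge\langle\pi,v-y\rangle\ge p\|v-y\|_1\quad\text{for all }v\ge y.$$

Run the variant with tolerance $\theta\in[0,1]$, and take a chain with $v^k\ge y$. If one of its members has gap at most $\theta$, then $\|v^k-y\|_1\le\theta/p$. Otherwise every member is cut, and $\|v^{j+1}-y\|_1\le(1-p)\|v^j-y\|_1$ for all $j<k$. In both cases

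$$\|v^k-y\|_1\le R_k:=\theta/p+nL(1-p)^{k-1}.$$

The balls of radius $R_k$ around the points of $U_k$ therefore cover $y(K)$. The preimage in $K$ of each ball has diameter $O(R_k)$, so

$$N_k\ge|U_k|\ge cR_k^{-r}.$$

With $\theta=0$ this proves (ii). By (4) we have $R_k=O(\theta+k^{-2})=O(d_k^2)$, which proves (iii).

Finally, by Lemma 4.1(ii), each $\bar x\in\mathrm{WS}$ near $x^*$ equals $x(\lambda)$ with $\lambda\ge0$ and $\|\lambda\|_1\le1$. Lemma 4.1(i) then gives (1) at $\bar x$ with constant $\mu/2$. Lemma 4.2 bounds $\operatorname{dist}(\bar x,S_k)$. If $\varphi(\bar x)+te\in P_k$ with $t\ge0$, a vertex $v\in U_k$ above this point has $t\le\gamma(v)\le C/k^2$. The same argument applies at every point of WS when (1) holds uniformly. □

We add two comments on the hypotheses.

(a) *Condition (R) is generic on smooth domains.* Let $X=\{\psi\le0\}$, where $\psi$ is $C^2$ and $\nabla\psi\ne0$ on $\{\psi=0\}$, and let $m\ge n$. Then (R) with $r=n-1$ holds for an open dense set of positive $C^2$ maps $f$.

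Openness follows from the implicit function theorem. For density, take a maximizer $x^*$ of $f_1$ and a small $\eta>0$. Subtract $\eta\|x-x^*\|^2$ from $f_1$, and add $\eta\psi$ if $\psi(x^*)=0$. This makes $x^*$ the unique maximizer and secures the first two items of (R). Since $\dim E\ge n-1$, small linear perturbations of $f_2,\dots,f_n$ make $G$ surjective.

(b) *Strongly concave problems.* Let $X$ be convex and let all $f_i$ be strongly concave with modulus $\kappa$. For $\bar x\in\mathrm{WS}$, the midpoint of $x$ and $\bar x$ fails to improve some $f_i$ over $\bar x$. This gives $f_i(\bar x)-f_i(x)\ge\frac\kappa4\|x-\bar x\|^2$, so (1) holds uniformly. The same argument works if the $\varphi_i$ are strongly concave. Under (R), therefore, $d_k=\Theta(1/k)$ and $\varepsilon_k=\Theta(1/k^2)$.

For such problems WS is the set of maximizers of weighted sums of the strongly concave functions, and the maximizer is a Lipschitz function of the weights. A grid of $O(\delta^{-(n-1)})$ weights thus achieves accuracy $\delta$.

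## 5 Biobjective and finite problems

For $a<b$ write $(a,b]=\{y:a<y\le b\}$.

**Lemma 5.1** *Let $n=2$. The cut at $v\in C_k$ removes from $P_k$ exactly the square $(z(v),v]$. These squares are pairwise disjoint.*

*Proof* Let $y\in P_k$ with $y>z=z(v)$, and suppose that $y_1>v_1$. Lemma 2.1(ii) gives an earlier cut point $z^*$ with $z^*_1=v_1>z_1$. Since $z^*\in D$ is not strictly above $z$, we have $z^*_2\le z_2$. Then $y>z^*$, which is impossible. So $y_1\le v_1$, and likewise $y_2\le v_2$.

Squares from different iterations are clearly disjoint. If the squares of $u,v\in C_k$ meet, then $u>z(v)$, so $u\le v$ and $u=v$. □

### 5.1 Smooth biobjective problems

For two objectives, the bound of Theorem 3.1 is asymptotically attained.

**Proposition 5.2** *Let $n=2$ and assume (R). Let $x^k$ solve the scalar problem at the vertex $v^k\in U_k$ with first coordinate zero. Then*

$$k\,(x^k-x^*)\to2H^{-1}G^\top\qquad\text{and}\qquad T(\varphi_2(x^k))/k\to1 .$$

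*Proof* Put $\sigma_k=\sigma(z(v^k))$, which is positive by Corollary 3.2. Lemma 5.1 gives $v^{k+1}=(0,w^*+\sigma_k)$, so $\sigma_{k-1}=\sigma_k+\gamma(v^k)$. Lemma 4.2 at $x^*$ shows that $x^k\to x^*$. Thus for large $k$ we have $x^k=x(\lambda_k)$ with $0<\lambda_k\to0$.

The curve $y(\lambda)=\varphi(x(\lambda))$ satisfies $y_2'(0)=\Gamma:=GH^{-1}G^\top>0$ and $y_1'(\lambda)=-\lambda y_2'(\lambda)$. Its coordinates are therefore strictly monotone in opposite senses for small $\lambda>0$. It follows that $y(\lambda_k)=z(v^k)$, since otherwise a nearby point of the curve would be strictly above $z(v^k)$. Hence $\sigma_k\sim\Gamma\lambda_k$ and $\gamma(v^k)\sim\Gamma\lambda_k^2/2$, and

$$\frac1{\sigma_k}-\frac1{\sigma_{k-1}}=\frac{\gamma(v^k)}{\sigma_k\sigma_{k-1}}\to\frac1{2\Gamma}.$$

So $\lambda_k\sim2/k$, which gives the first limit. For small $\lambda\ge0$ we have $Q(y_2(\lambda))=-y_1(\lambda)$. Thus $Q(w^*+s)\sim s^2/(2\Gamma)$ and $T(w^*+s)\sim2\Gamma/s$ as $s\downarrow0$, which gives the second. □

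**Example.** Take the nonconcave objectives $f_i(x)=\exp(-\|x-p^i\|^2)$, $i=1,2$, as in the test problem of [3]. Let $X$ be a ball containing $p^1\ne p^2$ in its interior, and put $\Delta=\|p^2-p^1\|$. Then WS consists of the points $p^1+\tau(p^2-p^1)$ with $0\le\tau\le1$, at which $\varphi=-\Delta^2(\tau^2,(1-\tau)^2)$.

Each iteration inserts one solution strictly between every two consecutive known solutions, so $N_k=2^k-1$. The smallest positive parameter found satisfies $\tau_0=1$ and $\tau_k^2=(1-\tau_k)^2-(1-\tau_{k-1})^2$, that is,

$$\frac1{\tau_k}=\frac1{\tau_{k-1}}+\frac1{2-\tau_{k-1}} .$$

This gives first $\tau_k\le2/(k+2)$, and then $1/\tau_k\le(k+3+\log k)/2$. Since $d_k\ge\tau_k\Delta/2$, the accuracy $d_k\le\Delta/100$ requires $k\ge93$, and hence more than $10^{27}$ scalar problems. The same accuracy is achieved by 51 equally spaced solutions.

### 5.2 Finite outcome sets

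In [4, Example 2], finite termination is attributed to the fact that the free disposal hull of $f(X)$ is finitely generated. That example does terminate, but finite generation is almost never enough.

**Theorem 5.3** *Let $n\ge2$ and let $f(X)$ be finite, with $q\ge2$ efficient values. Suppose that the logarithms of their $nq$ coordinates are linearly independent over $\mathbb Q$, as happens when the coordinates are distinct primes. Then the method never stops.*

*Proof* Suppose that $P_k=D$. Let first $n\ge3$. The set $P_k$ contains $-te_i$ for large $t$, so any $n-1$ objectives are maximized at a common efficient value. Each objective is maximized at only one efficient value, because the coordinates are distinct. Hence one value maximizes all objectives, contradicting $q\ge2$.

For $n=2$ we use Dehn's argument [2]. Order the efficient points $y^1,\dots,y^q$ of $\varphi(X)$ by increasing first coordinate. The set $P_1\setminus D$ is the disjoint union of the rectangles $(y_1^j,y_1^{j+1}]\times(y_2^{j+1},0]$ for $j<q$. Their widths $w_j$ and heights $h_j$ are linearly independent over $\mathbb Q$. So there is an antisymmetric $\mathbb Q$-bilinear form $\beta$ on $\mathbb R$ with $\sum_j\beta(w_j,h_j)=1$.

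Passing to a common grid shows that the sum of $\beta(\text{width},\text{height})$ is the same for all finite partitions of $P_1\setminus D$ into such rectangles. Lemma 5.1 provides a finite partition into squares, for which the sum is $0$. This is a contradiction. □

In the simplest case the run can be described completely. Let $m_j$ be the partial quotients of an irrational $\omega\in(0,1)$, let $q_j$ be the denominators of its convergents, and put $K_j=m_1+\dots+m_j$. We use two classical theorems:

- $j^{-1}\log q_j\to\pi^2/(12\log2)$ for almost every $\omega$ (Lévy [10]);
- $K_j/(j\log j)\to1/\log2$ in Lebesgue measure (Khintchine [7]).

**Proposition 5.4** *Fix $a>1$ and let $0<\omega<1$. Let $X$ consist of three points, with values $(a,1)$, $(1,a^\omega)$ and $(1,1)$.*

(i) *The method stops if and only if $\omega$ is rational. For irrational $\omega$, the weakly efficient solution with value $(1,1)$ belongs to no $S_k$.*

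(ii) *As a function of $\omega$, the quantity $\frac{\log k}{k}\log\frac1{\varepsilon_k}$ converges in measure to $\pi^2/12$.*

(iii) *For every positive sequence $\eta_k\to0$ there is an $\omega$ such that $\varepsilon_k\ge\eta_k/k$ for infinitely many $k$.*

*Proof* Put $y=-(1,\omega)\log a$, so that $P_1\setminus D=(y,0]$. Suppose that $P_k\setminus D=(y,v]$. Then $v$ is the only vertex with positive gap, and both $\gamma(v)$ and $\varepsilon_k$ equal the shorter side of this rectangle. The cut subtracts the shorter side from the longer. The method is therefore the subtractive Euclidean algorithm, and it stops exactly when $\omega$ is rational.

For irrational $\omega$ the sides are never equal, so no cut point is $\le y$. By Lemma 2.1(ii), no vertex with zero gap is $\le y$ either. This proves (i).

For irrational $\omega$ and $K_{j-1}<k\le K_j$, the usual bounds on the Euclidean remainders give

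$$\frac{\log a}{2q_j}<\varepsilon_k<\frac{\log a}{q_j}.$$

By Khintchine's theorem and the monotonicity of $K_j$, the index $j=j(k)$ satisfies $j\log k/k\to\log2$ in measure. Lévy's theorem now gives (ii).

At $k=K_j$ we have $k\varepsilon_k\ge m_j\log a/(2q_j)\ge\log a/(4q_{j-1})$. The last quantity does not depend on $m_j$. Choosing each $m_j$ in turn sufficiently large proves (iii). □

Assertion (i) shows that the term $-\mathbb R^n_+$ in [4, Theorem 4.1(iii)] cannot be omitted. Assertion (iii) shows that no fixed rate faster than $1/k$ holds for all problems, even if the constant may depend on the problem.

## 6 Conclusion

The convergence theorem of Gourion and Luc can be made quantitative, but under (R) it cannot be improved beyond $d_k=O(1/k)$ and $\varepsilon_k=O(1/k^2)$. The cuts approach the maximizer of a single objective slowly, while exponentially many vertices accumulate on a part of the frontier that is already well approximated. Neither selecting the vertices nor changing the directions within a fixed closed cone interior to the orthant removes the barrier of Sect. 3.

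We have not determined the constant in the rate for $n\ge3$. Nor do we know whether the global bound $d_k=O(1/k)$ holds for generic smooth problems without the growth condition (1).
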